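\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dfb}{\stackrel{\Delta}{=}}
\def\V{\mathcal V}
\def\N{\mathcal N}
\def\cO{\mathcal O}
\def\R{\mathbb R}
\def\endofthm{\hfill$\star$}

\title{Opinion Dynamics with a Symmetric Confidence Set:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Zabarianska and Proskurnikov for the Set-based Confidence Opinion Dynamics (SCOD), a Hegselmann-Krause model whose confidence ball is replaced by a general set $\cO$. The theorem assumes that $\cO$ is symmetric and contains zero, and that the stubborn agents, if any, have one common opinion. It states that all opinions converge and that the equilibria are the clustered states. If zero is an interior point of $\cO$, then the limit is an equilibrium, and every opinion either freezes in finite time or tends to the stubborn one.

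We derive the whole theorem from one inequality for a single update: a sum of sorted deviations with weights $n,n^2,\ldots,n^n$, where $n$ is the number of agents, drops by at least the length of the longest edge of the confidence graph. Sums of this type are known. The simplification is a direct counting proof of the inequality, which covers stubborn agents at the same time. No result of consensus theory is used.
\end{abstract}

\section{Introduction}

In the Hegselmann-Krause (HK) model~\cite{HK}, each agent repeatedly moves to the mean of the opinions lying within a fixed distance of their own. Zabarianska and Proskurnikov~\cite{ZP} replaced the distance test by membership in a set $\cO$, which need not be convex or bounded, and called the resulting model the SCOD. Their main theorem~\cite[Theorem~1]{ZP} describes its equilibria and limits when $\mathbf 0\in\cO=-\cO$ and all stubborn agents agree. The proof in~\cite{ZP} rests on a convergence theorem for recurrent averaging inequalities~\cite[Theorem~5]{PCC}, which carries the analytic difficulty.

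Two other routes to convergence are available. The first is the classical analysis of averaging over time-varying undirected graphs~\cite{Lorenz,Moreau,BHOT}, in which opinions are shown to contract over long time intervals. The second uses sums of sorted opinions with geometric weights. It is due to Hendrickx and Tsitsiklis~\cite{HT} and to Bolouki and Malham\'e~\cite{BM}; see also~\cite{TL}. Such weights also underlie Chazelle's theorem that the edges of all the graphs have finite total length~\cite{Cha11}, refined in~\cite{Cha18,CK}. On either route, a stubborn agent can be accommodated by adding a mirror image of the group~\cite[Section~1.1]{Cha11}.

\subsubsection*{Objectives} We seek a complete proof of the theorem from~\cite{ZP} that needs neither a general convergence theorem nor an auxiliary dynamical system. Our argument belongs to the second route and removes most of its steps.

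\subsubsection*{Contributions} Let $\mathbf 0\in\cO=-\cO$, and let all stubborn agents agree.

\noindent\emph{(i)} We give an explicit nonnegative function, independent of $\cO$, that decreases at each update by at least the length of the longest edge. The proof counts the entries of a vector that are at least $1/n$.

\noindent\emph{(ii)} We deduce all four statements of~\cite[Theorem~1]{ZP} under their original assumptions, by one argument for groups with and without stubborn agents.

\noindent\emph{(iii)} If $\cO$ is a neighborhood of zero and nobody is stubborn, the same inequality and an argument from~\cite{Cha11} give an explicit bound on the termination time.

\subsubsection*{Structure of the paper} Section~\ref{sec.model} recalls the model. Section~\ref{sec.symm} states the theorem and compares our proof with the earlier ones. Section~\ref{sec.proofs} contains the proofs, and Section~\ref{sec.concl} lists some remaining questions.

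\section{The Model Definition and an Example}\label{sec.model}

We use the model and the terminology of~\cite{ZP}. Throughout, $\|\cdot\|$ is the $\ell_1$ norm on $\R^d$, inequalities between vectors are entrywise, and $\mathbf 1$ is the vector of ones.

\subsubsection{\bf Opinions} A set $\V$ of $n$ agents is given. Agent $i$ has opinion $\xi^i(t)=(\xi^i_1(t),\ldots,\xi^i_d(t))\in\R^d$ at time $t=0,1,\ldots$ These vectors are the rows of the state $\Xi(t)$. The agents in a possibly empty set $\V_s\subseteq\V$ are \emph{stubborn}, and the others are \emph{regular}.

\subsubsection{\bf Confidence graph} Fix a \emph{confidence set} $\cO\subseteq\R^d$. The graph $\mathcal G(\Xi)$ on $\V$ has an arc from $i$ to $j$ when $\xi^j-\xi^i\in\cO$, whether or not $i$ is stubborn. The agents that influence $i$ form the set
\[
\N_i(\Xi)\dfb
\begin{cases}
\{j\in\V:\xi^j-\xi^i\in\cO\}, & i\notin\V_s,\\
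\{i\}, & i\in\V_s.
\end{cases}
\]
Under the next assumption, $i\in\N_i(\Xi)$ for every $i$.

\begin{assum}[\bf Self-confidence]\label{asm.self}
$\mathbf 0\in\cO$.\endofthm
\end{assum}

\subsubsection{\bf The update rule} All agents move simultaneously:
\begin{equation}\label{eq.scod}
\xi^i(t+1)=\frac{1}{|\N_i(\Xi(t))|}\sum_{j\in\N_i(\Xi(t))}\xi^j(t).
\end{equation}
Thus the successor of a state $\Xi$ is $\Xi^+\dfb W(\Xi)\Xi$, where $W(\Xi)$ is the row-stochastic matrix with $w_{ij}=1/|\N_i(\Xi)|$ for $j\in\N_i(\Xi)$ and $w_{ij}=0$ otherwise. Its positive entries are at least $1/n$.

\begin{definition}
A state $\Xi$ is an \emph{equilibrium} if $\Xi^+=\Xi$. It is \emph{clustered} if $\xi^j-\xi^i\in\cO$ implies $\xi^i=\xi^j$, for all $i,j\in\V$.\endofthm
\end{definition}

In contrast to the scalar HK model, the SCOD can change the order of the agents even when $d=1$. A proof based on sorted opinions has to allow for this.

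\begin{example}\label{ex.order}
Let $n=3$, $\V_s=\emptyset$ and $\cO=(-1,1)\cup\{\pm3\}$. On the trajectory
\[
(0,1,3)\to(\tfrac32,1,\tfrac32)\to(\tfrac43,\tfrac43,\tfrac43),
\]
agent 1 first jumps over agent 2, with whom they have not yet interacted.\endofthm
\end{example}

\section{The SCOD with a Symmetric Confidence Set}\label{sec.symm}

The remaining assumptions are also those of~\cite{ZP}.

\begin{assum}[\bf Symmetry]\label{asm.sym}
$\cO=-\cO$.\endofthm
\end{assum}

\begin{assum}[\bf Zero is an interior point]\label{asm.ball}
For some $R>0$, every $\xi$ with $\|\xi\|<R$ belongs to $\cO$.\endofthm
\end{assum}

\begin{assum}[\bf Common stubborn opinion]\label{asm.stub}
There is a point $\xi^*\in\R^d$ such that $\xi^i(0)=\xi^*$ for all $i\in\V_s$.\endofthm
\end{assum}

If $\V_s=\emptyset$, any point may serve as $\xi^*$. Under Assumption~\ref{asm.sym}, the graph $\mathcal G(\Xi)$ is undirected, so we speak of its edges and of adjacent agents.

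\subsection*{Main Result: Convergence and Equilibria}

\begin{theorem}[Zabarianska and Proskurnikov~\cite{ZP}]\label{thm.main}
Under Assumptions~\ref{asm.self}, \ref{asm.sym} and~\ref{asm.stub}:

(A) The state $\Xi(0)$ is an equilibrium exactly when it is clustered.

(B) Each opinion $\xi^i(t)$ converges to a point $\xi^i(\infty)\in\R^d$. If $\xi^j(t)-\xi^i(t)\in\cO$ for infinitely many $t$, then $\xi^i(\infty)=\xi^j(\infty)$.

\smallskip\noindent Under Assumptions~\ref{asm.self}--\ref{asm.stub}:

(C) The limit $\Xi(\infty)$ is clustered and is an equilibrium.

(D) If $\V_s=\emptyset$, then $\Xi(t)$ is eventually constant. If $\V_s\neq\emptyset$, then each opinion is eventually constant or converges to $\xi^*$.\endofthm
\end{theorem}

The proof also gives a partial answer to the question about convergence time raised in~\cite{ZP}.

\begin{corollary}\label{cor.time}
Let Assumptions~\ref{asm.self}--\ref{asm.ball} hold, let $\V_s=\emptyset$, and put $D\dfb\sum_{m=1}^d\max_{i,j}|\xi^i_m(0)-\xi^j_m(0)|$. Then an equilibrium is reached after at most $n-1+4n^nD/R$ steps.\endofthm
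\end{corollary}

\subsection{The Lyapunov Function}

For $u\in\R^n$ with sorted entries $u_{(1)}\le\dots\le u_{(n)}$, let
\[
F(u)\dfb n\,u_{(1)}+n^2u_{(2)}+\dots+n^nu_{(n)}.
\]
For a coordinate $m$ and a sign $\sigma=\pm1$, let $u^{m,\sigma}(\Xi)\in\R^n$ be the vector of one-sided deviations from $\xi^*$,
\[
u^{m,\sigma}_i(\Xi)\dfb\max\{0,\sigma(\xi^i_m-\xi^*_m)\}.
\]
The Lyapunov function and the length of the longest edge are
\begin{align*}
L(\Xi)&\dfb\sum_{m=1}^d\sum_{\sigma=\pm1}F(u^{m,\sigma}(\Xi))\ge0,\\
\lambda(\Xi)&\dfb\max\{\|\xi^j-\xi^i\|:i,j\in\V,\ \xi^j-\xi^i\in\cO\}.
\end{align*}
We shall prove that $L(\Xi^+)\le L(\Xi)-\lambda(\Xi)$ under Assumptions~\ref{asm.self}, \ref{asm.sym} and~\ref{asm.stub}. In Example~\ref{ex.order} with $\xi^*=0$, for instance, $L$ takes the values $90,57,52$, while $\lambda$ takes the values $3,\frac12,0$. Equality can occur: if the group consists of two adjacent regular agents at $0$ and $1$, and $\xi^*=0$, then $L$ drops from $4$ to $3$.

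\subsection{Discussion}

We list the steps of the earlier proofs that become unnecessary, and then the ideas that we keep.

\emph{Averaging inequalities.} The proof in~\cite{ZP} invokes the theorem of~\cite{PCC} twice, for the coordinates and for the distances to $\xi^*$. It needs the existence of limits, their equality for persistently interacting agents, and the summability of the residuals. It then splits off a smaller SCOD without stubborn agents. We need neither that theorem nor the reduction.

\emph{Contraction arguments.} Proofs in the manner of~\cite{Lorenz,BHOT} discard the edges that occur finitely often and pass to a component of the remaining graph. They cut time into intervals on which influence spreads through the component, bound this influence independently of the interval's length, and iterate the resulting contraction. Our only estimate concerns one graph and one update.

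\emph{Sorted sums.} The discrete-time proofs in~\cite{BM,TL} first establish a balance condition for pairs of sets of equal size. They then show that $n$ partial sums are monotone (in~\cite{TL}, in conditional expectation), which gives convergence of the sorted values. A further argument returns to the individual agents. The proofs in~\cite{Cha18,CK} replace the dynamics by an order-preserving ``twist system'' and analyze it on each interval covered by edges. Our estimate holds for \emph{every} assignment of the weights to the new opinions, so the new order is never examined. It also bounds the displacement of each agent directly.

\emph{Stubborn agents.} The reflection in~\cite{Cha11} restores reciprocity by enlarging the system. Our count needs influence across a cut in only one direction, from the lower values to the higher ones. In each vector $u^{m,\sigma}$ the stubborn agents have the lowest possible value, so that direction is always available.

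\emph{What is borrowed.} Geometric weights on sorted values come from~\cite{HT,BM,Cha11}, and the expansion in consecutive gaps is used in~\cite{HT,BM}. The observation that an edge across a cut passes the influence of $k$ agents to $k+1$ agents is classical; see~\cite{BHOT} and the proof of~\cite[Theorem~2.1]{Cha18}. Applying a convex function to the opinions to get an averaging inequality is an idea used in~\cite{PCC,ZP}. Summability of the edge lengths is due to Chazelle~\cite{Cha11}, and the passage from (B) to (C) and (D) adapts the clique argument of~\cite{ZP}. Our contribution is the proof of Lemmas~\ref{lm.scalar} and~\ref{lm.descent} below, which we have not seen elsewhere. The cited convergence theorems apply to more general weights than~\eqref{eq.scod}, and we do not reprove them in that generality.

\section{Technical Proofs}\label{sec.proofs}

Assumptions~\ref{asm.self} and~\ref{asm.sym} are in force throughout this section. The weights in $F$ are chosen so that their partial sums $s_k\dfb n+n^2+\dots+n^k$ satisfy
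\[
s_{k+1}/n=s_k+1.
\]

\subsection*{Step 1: One Update of a Scalar Vector}

\begin{lemma}\label{lm.scalar}
Fix a state $\Xi$ and let $W=W(\Xi)$. Let $u\in\R^n$ be nonnegative and vanish on $\V_s$, and let $v\le Wu$. Then
\[
F(u)-F(v)\ge|u_i-u_j|
\]
for every edge $\{i,j\}$ of $\mathcal G(\Xi)$.\endofthm
\end{lemma}

\begin{IEEEproof}
Number the agents so that $u_1\le\dots\le u_n$. Let $g_k\dfb u_{k+1}-u_k\ge 0$, and let $e^k$ be the indicator vector of $\{1,\ldots,k\}$. Then $u=u_n\mathbf 1-\sum_{k<n}g_ke^k$.

We have $F(u)=q^\top u$ for $q\dfb(n,n^2,\ldots,n^n)^\top$, and $F(v)=p^\top v\le p^\top Wu$ for some rearrangement $p$ of $q$. Since $p^\top W\mathbf 1=q^\top\mathbf 1$ and $q^\top e^k=s_k$,
\begin{equation}\label{eq.gaps}
F(u)-F(v)\ge\sum_{k<n}g_k\,\bigl(p^\top We^k-s_k\bigr).
\end{equation}
Any $r$ entries of $p$ add up to at least $s_r$, and $We^k\ge0$. For each $k$ with $g_k>0$ there are two cases.
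\begin{itemize}
\item No edge leaves $\{1,\ldots,k\}$. Then the first $k$ entries of $We^k$ equal $1$, so $p^\top We^k\ge s_k$.
\item Some edge $\{a,b\}$ has $a\le k<b$. Agent $b$ is regular because $u_b>u_k\ge0$, so $w_{ba}\ge1/n$. The diagonal entries of $W$ are also at least $1/n$. Hence the entries $1,\ldots,k$ and $b$ of $We^k$ are all at least $1/n$, and $p^\top We^k\ge s_{k+1}/n=s_k+1$.
\end{itemize}
All terms in~\eqref{eq.gaps} are therefore nonnegative. If $\{i,j\}$ is an edge with $i\le j$, the $k$th term is at least $g_k$ for $i\le k<j$, and these gaps add up to $u_j-u_i$.
\end{IEEEproof}

\subsection*{Step 2: One Update of the SCOD}

\begin{lemma}\label{lm.descent}
If $\xi^i=\xi^*$ for all $i\in\V_s$, then
\begin{equation}\label{eq.descent}
L(\Xi^+)\le L(\Xi)-\lambda(\Xi).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Each vector $u=u^{m,\sigma}(\Xi)$ is nonnegative and vanishes on $\V_s$. The function $\xi\mapsto\max\{0,\sigma(\xi_m-\xi^*_m)\}$ is convex, so $v=u^{m,\sigma}(\Xi^+)$ satisfies $v\le W(\Xi)u$. Apply Lemma~\ref{lm.scalar} to a longest edge $\{i,j\}$ and sum over $m$ and $\sigma$. This gives~\eqref{eq.descent}, because
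$\sum_{\sigma=\pm1}|u^{m,\sigma}_i-u^{m,\sigma}_j|=|\xi^i_m-\xi^j_m|$.
\end{IEEEproof}

\subsection*{Step 3: Proof of Theorem~\ref{thm.main}}

Write $\lambda(t)\dfb\lambda(\Xi(t))$. The stubborn agents stay at $\xi^*$, so~\eqref{eq.descent} holds at every step. As $L\ge0$, summation gives
\begin{equation}\label{eq.sum}
\sum_{t=0}^\infty\lambda(t)\le L(\Xi(0)).
\end{equation}
Each agent averages opinions lying within $\lambda(t)$ of their own, so
\begin{equation}\label{eq.move}
\|\xi^i(t+1)-\xi^i(t)\|\le\lambda(t).
\end{equation}

\emph{Statement (A).} A state is clustered exactly when $\lambda=0$. Such a state is an equilibrium by~\eqref{eq.move}. Conversely, an equilibrium has $\lambda=0$ by~\eqref{eq.descent}.

\emph{Statement (B).} By~\eqref{eq.sum} and~\eqref{eq.move}, each opinion has summable increments and thus converges. Whenever $i$ and $j$ are adjacent, $\|\xi^j(t)-\xi^i(t)\|\le\lambda(t)$. Since $\lambda(t)\to0$, agents that are adjacent infinitely often have the same limit.

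\emph{Statements (C) and (D).} Group the agents into classes according to their limits. Agents from different classes are eventually nonadjacent by (B). Agents from the same class are eventually closer than $R$, and hence adjacent by Assumption~\ref{asm.ball}. So, from some time $T$ on, two agents are adjacent exactly when they are in the same class.

If a class $K$ contains a stubborn agent, its limit is $\xi^*$. Otherwise $\N_i(\Xi(t))=K$ for all $i\in K$ and $t\ge T$, so the members of $K$ take a common opinion at time $T+1$ and keep it. This proves (D).

In both cases, some member of $K$ is exactly at the limit of $K$ at time $T+1$. Members of different classes are nonadjacent at that time, so the difference of two distinct limits lies outside $\cO$. Hence $\Xi(\infty)$ is clustered, and it is an equilibrium by (A). This proves (C).\hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor.time}}

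We follow the proof of~\cite[Theorem~2.1]{Cha11}, with~\eqref{eq.sum} as the input. Choose $\xi^*_m=\min_i\xi^i_m(0)$ for each $m$. Then $L(\Xi(0))\le s_nD\le2n^nD$, so $\lambda(t)\ge R/2$ at no more than $4n^nD/R$ steps.

Suppose that $0<\lambda(t)<R/2$. Two agents with a common neighbor are then closer than $R$, so adjacency is transitive. Adjacent agents therefore have the same neighbors and agree at time $t+1$. Since $\lambda(t)>0$, two different opinions merge. Equal opinions never separate, so there are at most $n-1$ steps of this kind.

Thus $\lambda(t)>0$ for at most $n-1+4n^nD/R$ values of $t$, and the first state with $\lambda(t)=0$ is an equilibrium.\hfill$\blacksquare$

\section{Conclusions and Open Problems}\label{sec.concl}

For a symmetric confidence set containing zero and a common stubborn opinion, inequality~\eqref{eq.descent} gives both the convergence of the SCOD and the description of its equilibria. When zero is an interior point, the rest of the theorem of~\cite{ZP} follows by grouping the agents according to their limits. We close with two questions that this proof does not settle.

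\subsubsection*{\bf Termination Time} We do not claim that Corollary~\ref{cor.time} is sharp. The finer count of long edges in~\cite[Theorem~1.2]{Cha18} could replace~\eqref{eq.sum} to improve the dependence on large $D/R$ for fixed $n$. Under the assumptions of the corollary, is there a bound polynomial in both $n$ and $D/R$, uniformly over $\cO$?

\subsubsection*{\bf Several Stubborn Opinions} Lemma~\ref{lm.scalar} needs all stubborn agents to be on the lower side of every positive gap, and this is where their agreement enters the estimate. Some restriction is necessary, since stubborn agents that disagree can cause periodic motion~\cite{ZP}; see also~\cite{PZ26}. For which symmetric sets $\cO$ do the opinions converge for every placement of the stubborn agents?

\end{document}
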